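# Straggler Mitigation under Poisson Arrivals: The Single-Job Tradeoff Determines the Optimal Preemptive Delay within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replication policies are usually designed for one job in isolation, by trading its mean completion time $s$ against its mean server utilization cost $w$. We show that this tradeoff also governs a loaded cluster. Jobs of $K$ tasks arrive at $N$ servers as a Poisson process of rate $\lambda$, replica execution times are i.i.d. with an arbitrary distribution, and preemption and time sharing are free. We prove that the optimal mean response time over all dynamic policies lies between $\Phi/2$ and $2\Phi$, where $\Phi$ is the infimum of $\max\{s,\,w/(N-\lambda w)\}$ over single-job policies with $\lambda w<N$. This holds for all $K$, $N$ and $\lambda$, and neither constant can be improved. Forking every job by one rule that ignores the queue loses at most a factor of four. When the execution time is a positive shift plus a new-better-than-used variable, time-triggered forking with non-preemptive first-come-first-served service is optimal within a factor depending only on the ratio of the mean to the shift. For a fixed shifted exponential distribution and any load $\rho\in[1/2,1)$, the optimal mean response time has order $1+\log^*K+\ln\min\{K,\frac1{1-\rho}\}+\frac{K}{N(1-\rho)}$.

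## I. Introduction

A job that is split into parallel tasks ends only when its slowest task ends. Schedulers shorten this wait by *forking*: they start further replicas of unfinished tasks and keep the first result. Replicas consume server time, so forking policies are compared through the mean service completion time $s$ and the mean server utilization cost $w$ of a job [1]–[3].

Badita, Parag and Aggarwal [1] computed both metrics for schedules that fork at several fixed instants, under shifted exponential execution times. They selected schedules by minimizing $s+\beta w$ for a chosen weight $\beta$. Their job has its servers to itself. They expect their conclusions to carry over to a lightly loaded queue, and they leave the system with arriving jobs as an open problem.

With arrivals, the cost of one job becomes the waiting time of another. A scheduler can fork heavily when servers are idle, stop forking when a backlog forms, and move servers between jobs. Its state includes the age of every replica, and the load itself depends on its decisions. Near capacity, an arbitrarily small relative increase in cost makes the queue unstable. It is therefore unclear whether two means of an isolated job say much about the best achievable response time.

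We show that they determine it within a factor of two. Assume Poisson arrivals of $K$-task jobs, i.i.d. replica times, and free preemption and time sharing. Then the optimal mean response time $T^*$ satisfies

$$
\frac{\Phi}{2}\le T^*\le 2\Phi,\qquad \Phi=\inf\max\Big\{s,\ \frac{w}{N-\lambda w}\Big\},
$$

where the infimum is over policies for one job on unlimited servers with $\lambda w<N$. No scaling limit or extra capacity is involved.

The main step is the lower bound. Any partial execution of a job can be abandoned and repeated, so the single-job optimum of $s+\beta w$ limits the number of departures in every time window. We turn these window inequalities into a comparison with a one-dimensional fluid queue, valid for each arrival sequence. Two moment identities for that queue, together with convex separation, then give the sharp constant.

### A. Related Work

The single-job tradeoff was studied by Wang, Joshi and Wornell [2] for one fork, and by Aktaş and Soljanin [3] for coding and relaunching. For clusters with arrivals, Aktaş and Soljanin [4] use reinforcement learning and a queueing approximation.

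Rigorous results with arrivals restrict the distribution, the policy or the regime. Gardner et al. [5] analyze single-task jobs with exponential times. Joshi, Soljanin and Wornell [6] relate cost to capacity and compare redundancy schemes for log-concave and log-convex tails. Sun, Koksal and Shroff [7] prove optimality or additive gaps for new-better-than-used and new-worse-than-used times. Anselmi and Walton [8] study stability and timeouts under speculative execution.

The closest work is that of Zubeldia [9]. For coded jobs with shifted exponential slowdowns, he gives a lower bound over a broad class of policies and matches it in many-server regimes. That bound does not depend on the number of servers and contains no queueing term. For parallelizable jobs, exact optimality is known in certain exponential models and asymptotic optimality in several scaling regimes [10]–[12]. We know of no earlier characterization of the optimal delay under replication that is uniform in the distribution, the job size, the cluster size and the load.

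Several of our tools are borrowed. The sharing rule in Theorem 1 is the store-and-forward allocation of Bonald and Proutière [13], and the formula there is their insensitivity phenomenon in our setting. The restart argument follows Luby, Sinclair and Zuckerman [14]. The non-preemptive analysis uses list-scheduling accounting [15] and a quadratic workload identity, as in [16]. Tower-like growth of the effort spent on surviving tasks is a classical device in parallel algorithms [17].

### B. Main Contributions

All results assume Poisson arrivals and independent replica execution times.

1. With time sharing, any forking policy with $\lambda w<N$ can be run with mean response time exactly $s+w/(N-\lambda w)$ (Theorem 1).
2. No dynamic policy has mean response time below $\Phi/2$, even with advance knowledge of all arrival times. Hence $\Phi/2\le T^*\le2\Phi$ in the preemptive model (Theorem 2), and both constants are sharp (Proposition 1). The bounds extend to coded and multi-stage jobs. With $d$ server classes the upper constant becomes $d+1$ (Theorem 3).
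3. Suppose the execution time has mean $\ell$ and equals a shift $c>0$ plus a new-better-than-used variable. Then the multi-fork schedules of [1], queued without preemption, are within a factor $O(\kappa\log 2\kappa)$ of $T^*$ at every stable load, where $\kappa=\ell/c$ (Theorem 4).
4. For a fixed shifted exponential distribution and load in $[1/2,1)$, we find the order of $T^*$ jointly in $K$, $N$ and the load (Corollary 2).

### C. Organization

Section II gives the model. Section III analyzes a single job and then a stream of jobs. Section IV proves the main theorem, and Section V treats service without preemption. Section VI gives a numerical illustration, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

A cluster has $N$ identical servers and is empty at time $0$. Jobs arrive as a Poisson process of rate $\lambda$, and each has $K$ tasks. Every replica of every task has its own service requirement $X\in(0,\infty]$. The requirements are i.i.d. with distribution $F$, are independent of the arrivals, and satisfy $P\{X<\infty\}>0$. We write $\bar F=1-F$.

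A task finishes when one of its replicas has received its requirement, and its other replicas are then canceled at no cost. A job leaves when all its tasks have finished.

The scheduler knows $F,K,N,\lambda$ and observes arrivals and completions, but not the requirements of unfinished replicas. A *cluster policy* $\Pi$ gives each replica a service rate in $[0,1]$, with total rate at most $N$. It may use the whole observed history and may randomize. Fractional rates represent time sharing, and rate zero pauses or kills a replica. Rates are right-continuous step functions, and a bounded time interval involves finitely many replicas and rate changes.

Let $Q(t)$ be the number of jobs present at time $t$. Following Little's law, we define the mean response time and its optimum by

$$
T(\Pi)=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E Q(u)\,du,\qquad T^*=\inf_\Pi T(\Pi).
$$

A *single-job policy* $\pi$ is defined in the same way, for one job arriving at time $0$ and with no limit on the total rate. Let $S$ be the completion time of the job and $W$ the total service given to its replicas. Thus $W$ is $K$ times the per-task cost of [1] at unit price. The *tradeoff region* $\mathcal R$ is the set of finite pairs $(s,w)=(\mathbb ES,\mathbb EW)$ attained by single-job policies. Randomization makes it convex. We set

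$$
\Phi=\inf_{(s,w)\in\mathcal R,\ \lambda w<N}\ \max\Big\{s,\frac{w}{N-\lambda w}\Big\},\tag{1}
$$

with $\inf\emptyset=\infty$.

A *multi-fork schedule* [1] is a single-job policy with instants $0=t_0<t_1<\dots<t_m$ and batch sizes $n_0,\dots,n_m$. At time $t_i$ it starts $n_i$ replicas of each unfinished task. Every replica runs at rate one until its task finishes.

**Problem 1.** Determine $T^*$ in terms of $\mathcal R$, $N$ and $\lambda$, and find forking policies that come close to it.

## III. Analysis

We first record one property of an isolated job. We then study a stream of jobs, first under a fixed forking policy and then under an arbitrary cluster policy.

### A. Single Job

For $\beta\ge0$, let $V(\beta)=\inf_{(s,w)\in\mathcal R}(s+\beta w)$. Let $W(h)$ be the service given to the job by time $h$.

**Lemma 1.** *For every single-job policy and every $h<\infty$,*

$$
\mathbb E\big[\min\{S,h\}+\beta W(h)\big]\ge V(\beta)\,P\{S\le h\},
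$$

*provided $\mathbb EW(h)<\infty$.*

*Proof.* Let $p=P\{S\le h\}>0$. Run the policy for time $h$. If the job is unfinished, kill all replicas and start an independent attempt, and continue in this way. Replicas of tasks finished in earlier attempts are only simulated, which can only reduce both metrics. By Wald's identity, the resulting policy has mean completion time at most $\mathbb E\min\{S,h\}/p$ and mean cost at most $\mathbb EW(h)/p$. ∎

### B. Arriving Jobs under a Fixed Forking Policy

Fix a single-job policy $\pi$. We give each job its own clock and let it run an independent copy of $\pi$ on that clock. The *demand* of a job is the total rate that $\pi$ asks for at its current clock reading. When $q$ jobs with demands $r=(r_1,\dots,r_q)$ are present, define

$$
G(r)=\int_0^\infty e^{-z}\prod_{j=1}^q\Big(1+\frac{zr_j}{N}\Big)dz,\qquad v_j=\frac{G(r_{-j})}{G(r)},\tag{2}
$$

where $r_{-j}$ omits coordinate $j$. The clock of job $j$ runs at speed $v_j$, and the rates of its replicas are multiplied by $v_j$.

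Clearly $0<v_j\le1$. Integration by parts gives $\sum_jr_jG(r_{-j})=N(G(r)-1)$, so $\sum_jr_jv_j<N$. This is therefore a cluster policy. We call it *static*, because the queue changes how fast a job runs but never which replicas it starts.

**Theorem 1.** *If $\pi$ attains $(s,w)\in\mathcal R$ and $\lambda w<N$, then its static policy has mean response time*

$$
s+\frac{w}{N-\lambda w}.\tag{3}
$$

*Proof.* See Appendix A. ∎

In particular, the single-job formulas of [1] give the exact mean response time of their schedules under the sharing rule (2).

### C. Arriving Jobs under an Arbitrary Policy

Fix a cluster policy and a weight $\beta$ with $V=V(\beta)>0$. In this subsection the policy may know all arrival times in advance.

Let $q(t)$ be the conditional mean of $Q(t)$ given the whole arrival sequence. Let $y(t)$ be a fluid queue driven by the same arrivals. It starts at zero, jumps by one at each arrival, and decreases at rate $(y+\beta N)/V$ while positive.

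**Lemma 2.** *For every arrival sequence and every $t$, we have $\int_0^tq\ge\int_0^ty$.*

*Proof.* Let $A[u,t]$ be the number of arrivals in $[u,t]$, and consider one of these jobs. Condition on the arrivals, the scheduler's randomization, and the requirements of all other jobs. The scheduler then treats this job according to a single-job policy, so Lemma 1 applies up to time $t$.

Sum over the $A[u,t]$ jobs. Before time $t$ they spend a total time of at most $\int_u^tQ$ in the system and receive at most $N(t-u)$ service. At least $A[u,t]-Q(t)$ of them have left. Hence

$$
V\big(A[u,t]-q(t)\big)\le\int_u^t\big(q(x)+\beta N\big)dx.\tag{4}
$$

Suppose a busy period of $y$ begins at $u$ and contains $t$. Then $y$ satisfies (4) with equality, so the difference $d=q-y$ obeys

$$
d(t)+\frac1V\int_u^td\ge0.
$$

Thus $e^{t/V}\int_u^td$ is nondecreasing during the busy period, and $\int_u^td\ge0$. Outside busy periods, $d=q\ge0$. Adding over the periods proves the claim. ∎

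Define the strictly increasing function

$$
\bar w(\phi)=\frac{N\phi}{1+\lambda\phi},\qquad\phi\ge0 .
$$

For $w>0$, the inequality $w\le\bar w(\phi)$ holds exactly when $\lambda w<N$ and $w/(N-\lambda w)\le\phi$.

**Lemma 3.** *If a cluster policy has mean response time $T<\infty$, then for every $\beta\ge0$,*

$$
V(\beta)\le T+\beta N/\lambda,\tag{5}
$$

$$
V(\beta)\le2T+\beta\,\bar w(2T).\tag{6}
$$

*Proof.* We may assume $V=V(\beta)>0$. The fluid queue is at most $\sum_ie^{-(t-u_i)/V}$, summed over arrival times $u_i\le t$. So each of its moments is bounded uniformly in $t$. Along some sequence $t\to\infty$, the averages $t^{-1}\int_0^t\mathbb Ey^k$ converge to limits $m_k$ for $k=1,2,3$. Lemma 2 gives $m_1\le\lambda T$.

The time-averaged drift of each $\mathbb Ey^k$ tends to zero. For $k=1$ this gives $\lambda V\le m_1+\beta N$, and (5) follows. For $k=2$ and $k=3$ it gives

$$
m_2+(\beta N-\lambda V)m_1=\lambda V/2,\tag{7}
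$$

$$
m_3+(\beta N-\lambda V)m_2=\lambda V(m_1+1/3).\tag{8}
$$

Multiply (8) by $m_1$ and (7) by $m_2$, and subtract. This yields

$$
m_1m_3-m_2^2=\lambda V\big(m_1^2+m_1/3-m_2/2\big).
$$

The left side is nonnegative by the Cauchy–Schwarz inequality, so $m_2\le m_1(2m_1+1)$. Substituting in (7),

$$
\frac{\lambda V}{2}(2m_1+1)=m_2+\beta Nm_1\le m_1(2m_1+1)+\beta Nm_1 .
$$

Equivalently, $V\le\phi+\beta\bar w(\phi)$ with $\phi=2m_1/\lambda\le2T$. This proves (6). ∎

## IV. Optimal Forking under Load

Let $\Psi$ be the infimum of (3) over $(s,w)\in\mathcal R$ with $\lambda w<N$. By Theorem 1, it is the optimal mean response time among the static policies of these pairs.

**Theorem 2.** *In the model of Section II, for every $F$, $K$, $N$ and $\lambda$,*

$$
\frac\Phi2\le T^*\le\Psi\le2\Phi .
$$

*In particular, $\Psi\le4T^*$. The lower bound also holds for policies that know all arrival times in advance.*

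*Proof.* Theorem 1 gives $T^*\le\Psi$. A sum of two terms is at most twice their maximum, so $\Psi\le2\Phi$.

Suppose some policy has mean response time $T$ with $2T<\Phi$, and choose $\phi\in(2T,\Phi)$. By (1), the convex set $\mathcal R$ is disjoint from the quadrant $\{s\le\phi,\ w\le\bar w(\phi)\}$. Separating the two sets gives $\alpha,\beta\ge0$, not both zero, with

$$
\inf_{\mathcal R}(\alpha s+\beta w)\ge\alpha\phi+\beta\bar w(\phi)>2\alpha T+\beta\bar w(2T).
$$

The strict inequality between the outer terms survives a small increase in $\alpha$. We may therefore take $\alpha>0$ and rescale so that $\alpha=1$. This contradicts (6). ∎

Thus observing the queue, and even knowing future arrivals, improves on static forking by at most a factor of four. In admission control, by contrast, future information can have unbounded value [18].

**Proposition 1.** *The constants $1/2$ and $2$ in $\Phi/2\le T^*\le2\Phi$ are best possible, even for $K=1$ and shifted exponential execution times.*

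*Proof.* See Appendix B. ∎

*Remark 1.* Theorem 1 identifies the weight $\beta$ that is left free in [1]. If $\Psi$ is attained at $(s^\circ,w^\circ)$, then by convexity this point minimizes $s+\beta w$ over $\mathcal R$ for

$$
\beta=\frac{N}{(N-\lambda w^\circ)^2}.
$$

In a large cluster at fixed load, the loss from static forking vanishes. Let $w_{\min}$ be the infimum of $w$ over $\mathcal R$, and define the tradeoff curve $D(x)=\inf\{s:(s,w)\in\mathcal R,\ w\le x\}$.

**Corollary 1.** *Fix $F$, $K$ and $x=N/\lambda>w_{\min}$. As $N\to\infty$,*

$$
D(x)\le T^*\le\Psi\le D(x)+O(N^{-1/2}).
$$

*Proof.* The function $D$ is convex, nonincreasing and finite near $x$. If $-\beta$ is a subgradient at $x$, then $V(\beta)\ge D(x)+\beta x$, and (5) gives the lower bound. For small $\epsilon>0$, (3) gives $\Psi\le D(x-\epsilon)+x^2/(N\epsilon)$. Take $\epsilon=N^{-1/2}$ and use the fact that $D$ is Lipschitz near $x$. ∎

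The proofs use little of the structure of a job. Define a *general job* as a finite set of tasks with precedence constraints, which is complete once its finished tasks form a member of a given increasing family of nonempty sets. This covers multi-stage and coded computations.

Suppose also that there are $d$ server classes, of sizes $N_1,\dots,N_d$. Each replica is tied to one class. Requirements are independent, with a distribution that depends only on the task and the class. Let $w_i$ be the mean service that a single-job policy uses in class $i$.

**Theorem 3.** *Consider Poisson arrivals of statistically identical general jobs, with free preemption and time sharing within each class. Let $\Phi_d$ be the infimum of*

$$
\max\Big\{s,\ \frac{w_1}{N_1-\lambda w_1},\dots,\frac{w_d}{N_d-\lambda w_d}\Big\}
$$

*over single-job policies with $\lambda w_i<N_i$ for all $i$. Then $\Phi_d/2\le T^*\le(d+1)\Phi_d$.*

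*Proof.* Let $r_{ji}$ be the demand of job $j$ for class $i$. In (2), take

$$
G(r)=\mathbb E\prod_j\Big(1+\sum_iZ_ir_{ji}/N_i\Big)
$$

with independent unit exponentials $Z_i$. Integration by parts in $Z_i$ shows that class $i$ is never overloaded. Appendix A applies with the right side of (10) replaced by $e^{\theta\lambda s}\prod_i(1-\theta\lambda w_i/N_i)^{-1}$. So the mean response time is $s+\sum_iw_i/(N_i-\lambda w_i)$.

For the lower bound, let $V=\inf(s+\sum_i\beta_iw_i)$. Lemma 1 holds with $\beta W$ replaced by $\sum_i\beta_iW_i$. Lemmas 2 and 3 hold with $\beta N$ replaced by $\sum_i\beta_iN_i$. The separation argument of Theorem 2 now takes place in $\mathbb R^{d+1}$. ∎

## V. Multi-Forking without Preemption

The replicas in [1] are never paused or slowed. We now show that, for a class of distributions containing the shifted exponential, this restriction costs a factor independent of $K$, $N$ and $\lambda$.

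In this section $X=c+Z$, where $c>0$ and $Z\ge0$ has finite mean and is *new-better-than-used*:

$$
P\{Z>a+t\}\le P\{Z>a\}P\{Z>t\}\qquad\text{for all }a,t\ge0 .
$$

Examples of $Z$ are exponential variables, and gamma or Weibull variables of shape at least one. Put $\ell=\mathbb EX$ and $\kappa=\ell/c$. The assumption gives

$$
\bar F(a+t)\le\bar F(a)\bar F(t),\qquad \mathbb E[X-a\mid X>a]\le\ell-\min\{a,c\}.\tag{9}
$$

It follows that $\mathbb EX^2=2\int_0^\infty\mathbb E(X-a)_+\,da\le2\ell^2$.

We first show that each extra replica that runs for time $c/2$ raises the cost by a definite amount.

**Lemma 4.** *Let a single-job policy attain $(s,w)\in\mathcal R$, and let $M\ge K$ be the number of its replicas that receive at least $c/2$ service. Then*

$$
\Delta:=w-K\ell\ge\frac c2\,\mathbb E(M-K).
$$

*Proof.* Fix a replica, and condition on the randomization and on all other requirements. Let $u\in[0,\infty]$ be the service this replica would receive if it never finished. It actually receives $\min\{X,u\}$, and it finishes only if $X\le u$. By (9),

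$$
\mathbb E\min\{X,u\}\ge\ell F(u)+\bar F(u)\min\{u,c\}\ge\Big(\ell-\frac c2\Big)F(u)+\frac c2\mathbf 1\{u\ge c/2\}.
$$

At least $K$ replicas finish. Summing over all replicas gives $w\ge(\ell-c/2)K+(c/2)\mathbb EM$. ∎

The next lemma replaces an arbitrary adaptive policy by a multi-fork schedule. The schedule has at most half the excess cost $\Delta$, even if each of its replicas is charged the full mean $\ell$.

**Lemma 5.** *Let $(s,w)\in\mathcal R$ and $\Delta=w-K\ell$. Put $J=\lceil8s/c\rceil$ and $H=2cJ+2\ell\lceil\log_2(48\kappa)\rceil$. There is a multi-fork schedule with $n_0=1$ and at most $J$ further forking instants, all at most $H$ and at least $c$ apart, with the following property. For a task run in isolation, the number $L$ of replicas started satisfies*

$$
L-1\le\frac{8\Delta}{c},\qquad K\ell\,\mathbb E(L-1)\le\frac\Delta2,
$$

*and the task is unfinished at time $H$ with probability at most $1/K$.*

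*Proof.* See Appendix C. ∎

We run a multi-fork schedule in the cluster by the following rule, which we call *clocked FCFS*.

- When the clock of a job reaches $t_i$, the job requests $n_i$ servers for each unfinished task.
- A free server takes a waiting request of the oldest job that has one. It runs that replica at rate one until the task finishes.
- Requests of finished tasks are withdrawn.
- The clock of a job stands still while the job has a waiting request. Otherwise it runs at speed one.

**Theorem 4.** *Let $X=c+Z$ with $c>0$ and $Z$ new-better-than-used. For all $K,N,\lambda$ with $\lambda K\ell<N$, there is a multi-fork schedule whose mean response time under clocked FCFS is at most*

$$
\kappa(84+4\log_2\kappa)\,\Phi\le2\kappa(84+4\log_2\kappa)\,T^* .
$$

*Proof.* See Appendix D. ∎

By Lemma 4 and Theorem 2, no policy has finite mean response time when $\lambda K\ell\ge N$. So Theorem 4 covers every stable load.

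We can now give the order of the optimum in the model of [1]. Let $\log^*K$ be the number of times $\log_2$ must be applied to $K$ to obtain a value at most one.

**Corollary 2.** *Let $F$ be shifted exponential with shift $c>0$ and rate $\mu$, and let $\rho=\lambda K\ell/N\in[1/2,1)$. Then*

$$
T^*=\Theta\Big(1+\log^*K+\ln\min\Big\{K,\frac1{1-\rho}\Big\}+\frac{K}{N(1-\rho)}\Big),
$$

*with constants depending only on $c$ and $\mu$. A multi-fork schedule under clocked FCFS attains this order.*

*Proof.* See Appendix E. ∎

Without replication, stragglers add a delay of order $\ln K$. With optimal replication, an unbounded delay of that order remains only when the spare fraction $1-\rho$ is polynomially small in $K$.

## VI. Numerical Illustration

We evaluate (3) for $N=1000$ and the parameters $c=8$, $\mu=0.01$, $K=10$ of [1]. The three single-fork schedules below use twelve replicas per task in total and fork at $t_1=9c$. Their values of $s$ and $w$ come from [1].

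| Schedule | $s$ | $w$ | $T$ at $\lambda=0.3$ | $T$ at $\lambda=0.6$ | $T$ at $\lambda=0.72$ |
|---|---|---|---|---|---|
| $n_0=8$ | 44.5 | 1641.4 | 47.7 | 152.8 | unstable |
| $n_0=5$ | 63.6 | 1418.8 | 66.0 | 73.1 | unstable |
| $n_0=3$ | 83.0 | 1333.8 | 85.2 | 89.6 | 116.6 |
| no replication | 300.9 | 1080.0 | 302.5 | 304.0 | 305.8 |

None of these four policies dominates another for an isolated job. Formula (3) ranks them at each arrival rate, and the best initial batch among them shrinks as the load grows.

## VII. Conclusions and Future Work

For Poisson arrivals of identical jobs with independent replica times and free preemption, the single-job tradeoff region determines the optimal mean response time within a sharp factor of two. Any result about that region, including one for coded or multi-stage jobs, therefore yields a result about a cluster at every load. For shifted new-better-than-used times, non-preemptive multi-fork schedules are optimal up to a factor depending only on $\kappa$.

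Three questions remain. First, we do not know whether a non-preemptive policy can achieve a factor independent of $\kappa$, or what is achievable without preemption for heavy tails. Second, Lemma 1 needs a restarted job to be statistically fresh, so it does not cover replicas that share a hidden job size. Third, the factor of four between static and dynamic forking may not be tight.

## Appendix A: Proof of Theorem 1

The *profile* of a job is $\omega=(S,r(\cdot))$, where $r(a)$ is its demand at clock reading $a$. Thus $W=\int_0^Sr(a)\,da$. Profiles are i.i.d. with some law $P$, and we regard them as drawn on arrival.

The state is the finite collection $x=\{(\omega_j,a_j)\}$ of profiles and clock readings, with $0\le a_j<S_j$. On states with $q$ jobs, define

$$
\nu(dx)=\frac{\lambda^q}{q!}\,G\big(r_1(a_1),\dots,r_q(a_q)\big)\prod_{j=1}^qP(d\omega_j)\,da_j .
$$

For $0\le\theta\le1$, (2) gives

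$$
\int\theta^q\,d\nu=\int_0^\infty e^{-z}e^{\theta\lambda(s+zw/N)}dz=\frac{e^{\theta\lambda s}}{1-\theta\lambda w/N}.\tag{10}
$$

So $\nu$ is finite. After normalization, the mean of $q$ is $\lambda s+\lambda w/(N-\lambda w)$. It remains to show that normalized $\nu$ is the long-run distribution of the state.

Let $\varphi_t(x)$ be the state reached from $x$ after time $t$ without arrivals. Fix the profiles and view $\varphi_t$ as a map on $\prod_j[0,S_j]$, where $a_j=S_j$ means that job $j$ has left. Finitely many hyperplanes $a_j=\text{const}$ cut this box into cells on which the speeds are constant. The speeds of jobs still present lie in $[v,1]$ for some $v>0$.

Two trajectories in the same cell keep their distance. Suppose a hyperplane separates them when their sup-norm distance is $\epsilon$. The trailing trajectory crosses it within time $\epsilon/v$, and meanwhile the distance grows by a factor of at most $1+1/v$. That hyperplane never separates them again. Hence $\varphi_t$ is Lipschitz, uniformly in $t$.

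Let $g(x)=\prod_j\eta(\omega_j,a_j)$, where $\eta\in[0,1]$ is measurable, Lipschitz in $a$, and equal to one at $a=S$. Such functions determine finite measures on the state space. Put

$$
f(x)=\int_0^\infty e^{-\lambda t}g(\varphi_t(x))\,dt,\qquad f^+(x)=\int f\big(x\cup\{(\omega,0)\}\big)P(d\omega).
$$

For fixed profiles, $f$ is Lipschitz and satisfies $\sum_jv_j\,\partial f/\partial a_j=\lambda f-g$ almost everywhere. The product $Gv_j=G(r_{-j})$ does not depend on $a_j$. Therefore

$$
\int_0^{S_j}Gv_j\frac{\partial f}{\partial a_j}\,da_j=G(r_{-j})\Big(f(x_{-j})-f\big(x_{-j}\cup\{(\omega_j,0)\}\big)\Big).
$$

Integrate over the remaining clock readings and then over the profiles, and sum over $j$ and $q$. This gives $\int(\lambda f-g)\,d\nu=\lambda\int(f-f^+)\,d\nu$, that is,

$$
\int g\,d\nu=\int\lambda f^+\,d\nu .
$$

Now $\lambda f^+(x)$ is the mean of $g$ just before the next arrival, given state $x$ just before the current one. So normalized $\nu$ is invariant for the chain of states seen by arrivals.

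The empty state has positive $\nu$-mass and can be reached in one step from every state. It is therefore a positive recurrent regeneration state. Poisson arrivals see time averages, so the renewal-reward theorem gives (3). ∎

## Appendix B: Proof of Proposition 1

Let $K=1$ and $\ell=c+1/\mu$. By Lemma 4, $w\ge\ell$ on $\mathcal R$, and running a single replica attains $s=w=\ell$.

*The constant $1/2$.* Take $N=1$, so that $\Phi=\ell/(1-\lambda\ell)$. FCFS without replication has mean response time $\ell+\lambda\mathbb EX^2/(2(1-\lambda\ell))$. As $\lambda\ell\to1$, its ratio to $\Phi$ tends to $\mathbb EX^2/(2\ell^2)$. This tends to $1/2$ as $\mu\to\infty$.

*The constant $2$.* Fix $c>0$, and take $\mu=1$ and $\lambda\ell=N-1$. Then $\Phi=\ell$. We show that $T^*\ge2/\ell-o(1)$ as $N\to\infty$. Letting $c\to0$ then finishes the proof.

Consider a policy with $T(\Pi)\le2$. All time averages below are taken along a sequence $t\to\infty$ on which $\mathbb EQ(t)$ stays bounded. Call a replica *warm* once it has received service $c$. Call the first warm replica of a job its *primary*, breaking ties by index. The total rate $R(t)$ of warm replicas is the departure intensity, so the time average of $\mathbb ER$ is $\lambda$.

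By time $t$ the mean number of departures is $\lambda t-\mathbb EQ(t)$. This equals the mean warm service, and each departure also accounts for start-up service $c$ of a primary. Hence idle time and start-up service of non-primaries together have mean at most

$$
Nt-\ell\big(\lambda t-\mathbb EQ(t)\big)=t+\ell\,\mathbb EQ(t).
$$

The mean warm service of non-primaries equals the mean number of jobs they finish, which is at most $1/c$ times this bound. At any time, primaries use a total rate of at most $Q$. So the time average of $\mathbb E(N-Q)_+$ is at most $1+1/c$.

Let $Y=\sum_j\big(1+(c-a_j)_+\big)$, where $a_j$ is the largest service received by a replica of job $j$. Then $Q\le Y\le\ell Q$. The process $Y$ jumps up by $\ell$ at rate $\lambda$ and down by one at rate $R$. Between jumps it decreases at rate at most $N-R$.

Let $\theta=N-\sqrt N-1$, and define a convex function $f$ by $f(0)=0$ and $f'(y)=\min\{(y-\theta)_+,N^2\}$. Let $E$ be the event $\{\theta+1\le Y\le\theta+N^2-\ell\}$. Since $\lambda\ell-N=-1$, the drift of $f(Y)$ is at least

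$$
-f'(Y)+\tfrac12(\lambda\ell^2+R)\,\mathbf 1_E .
$$

Markov's inequality, applied to $(N-Q)_+$ and to $Y$, shows that the time-averaged probability of $E$ is $1-o(1)$, uniformly over the policies considered. Also $\mathbb Ef(Y(t))\le N^2\ell\,\mathbb EQ(t)$ stays bounded, so the averaged drift is zero.

Hence the time average of $\mathbb E(Y-\theta)_+$ is at least $\lambda-o(N)$, and that of $\mathbb E\min\{Y,\theta\}$ is $N-o(N)$. Their sum is at least $2\lambda-o(N)$. Since $Q\ge Y/\ell$, we obtain $T(\Pi)\ge2/\ell-o(1)$. ∎

## Appendix C: Proof of Lemma 5

Let $\pi$ attain $(s,w)$, and put $B=\max\{8\Delta/c,\,1/2\}$. By Lemma 4 and Markov's inequality, the event $\{S\le4s,\ M-K\le B\}$ has probability at least $1/2$.

*Step 1: A game in discrete time.* Consider a game with $J$ moves, where move $j$ is made at time $2c(j-1)$. A move starts any number of replicas of each task. All replicas run at rate one until they finish, and their completions are observed. Let $L_k$ be the number of replicas started for task $k$. The reward is $\prod_kR_k$, where

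$$
R_k=\mathbf 1\{\text{task }k\text{ is finished by time }2cJ\}\,e^{-(L_k-1)/B}.
$$

We play by simulating $\pi$. At move $j$, we start a copy, with the same requirement, of each replica that has received service $c/2$ under $\pi$ by time $jc/2$ and has not yet been copied.

This strategy uses only available information. A replica not copied before move $j$ has received less than $c$ by time $jc/2$, so it cannot have finished. A replica copied at move $i<j$ has received less than $c+(j-i)c/2\le2c(j-i)$, which is the age of its copy at move $j$. Thus the observations at move $j$ determine the run of $\pi$ up to time $jc/2$.

Since $Jc/2\ge4s$, this strategy finishes every task in time when $S\le4s$. It starts at most $M$ replicas. Its mean reward is therefore at least $1/(2e)$.

*Step 2: Decoupling the tasks.* Moves are chosen separately for each task, the tasks evolve independently given the moves, and the reward is a product of nonnegative terms. By backward induction, the optimal value of the game is $z^K$, where $z$ is the optimal value for one task. So $z\ge(2e)^{-1/K}>1-1.7/K$.

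For one task, starting replicas after completion cannot help, and before completion there is only one possible observation history. Hence some nonempty deterministic schedule, stopped at completion, has $\mathbb ER_1>1-1.7/K$. Moreover,

$$
1-R_1\ge(1-e^{-1})\max\Big\{\mathbf 1\{\text{unfinished at }2cJ\},\ \min\Big\{\frac{L_1-1}{B},1\Big\}\Big\},
$$

and $1.7/(1-e^{-1})<3$.

Keep only the first $1+\lfloor B\rfloor$ replicas of this schedule, and shift it to start at time zero. Truncation changes the run only when $L_1-1>B$. So the new schedule has $\mathbb E(L-1)\le3B/K$, and it leaves the task unfinished at time $2cJ$ with probability at most $3/K$.

*Step 3: Reducing the cost.* Postpone all replicas except the first by $\delta=2\ell\lceil\log_2(48\kappa)\rceil$. Markov's inequality gives $\bar F(2\ell)\le1/2$, so (9) gives $\bar F(\delta)\le1/(48\kappa)$.

By (9) again, the probability of being unfinished at time $\delta+t$ is at most $\bar F(\delta)$ times the former probability of being unfinished at time $t$. Each replica is started exactly when the task is unfinished at its instant. Therefore $\mathbb E(L-1)\le B/(16\kappa K)$, and the task is unfinished at $H=\delta+2cJ$ with probability at most $1/K$.

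If $B=8\Delta/c$, the first bound reads $K\ell\,\mathbb E(L-1)\le\Delta/2$. Otherwise $B=1/2$ and $L=1$. ∎

## Appendix D: Proof of Theorem 4

Take $(s,w)\in\mathcal R$ with $\lambda w<N$, and put $\phi=\max\{s,w/(N-\lambda w)\}$. Use the schedule of Lemma 5.

*Comparison with isolation.* For each job, consider its run in isolation with the same requirements. Let $S'$ be the completion time of that run and $\hat W$ the sum of the full requirements of the replicas it starts.

In the cluster, the clock passes $t_i$ only after batch $i$ has started. So at any clock reading, the replicas of an unfinished task are at least as old as in isolation. It follows that the job requests only replicas counted in $\hat W$, and that it leaves by clock reading $S'$.

The mean number of tasks unfinished at $H$ in isolation is at most one. By (9), each needs a further mean time of at most $\ell$. Hence $\mathbb ES'\le H+\ell$.

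Wald's identity gives $\mathbb E\hat W=K\ell\,\mathbb EL\le w-\Delta/2$. Wald's second identity and $\operatorname{Var}X\le\ell^2$ give

$$
\operatorname{Var}\hat W\le2K\ell^2\,\mathbb EL+2K\ell^2\,\mathbb E(L-1)^2\le2\ell w+8\kappa\Delta^2 .
$$

Thus $\mathbb E\hat W^2\le11\kappa w^2$. The slack $\sigma=N-\lambda\mathbb E\hat W$ satisfies

$$
\sigma\ge N-\lambda w,\qquad\lambda\Delta\le2\sigma .
$$

*Workload.* Let $U(t)$ be the total unserved requirement of the replicas counted in $\hat W$, over all unfinished tasks present. Let $I(t)$ be the number of idle servers. The process $U$ jumps up by $\hat W$ at each arrival, decreases at rate $N-I$, and may jump down when a task finishes.

If the schedule has no fork after time zero, there are no downward jumps. Otherwise, let $X_1,\dots,X_L$ be the requirements counted for a task. Its downward jump is at most $(X_1-t_1)_++\sum_{i=2}^LX_i$. By (9), this has mean at most $2\ell\,\mathbb E(L-1)$, which sums to at most $\Delta$ per job. Work balance then gives

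$$
\mathbb E\int_0^tI\le\mathbb EU(t)+\sigma t+\lambda\Delta t\le\mathbb EU(t)+3\sigma t.\tag{11}
$$

Write $U=U_1+U_2$, where $U_1$ comes from running replicas and $U_2$ from replicas not yet started. By (9), the conditional mean of $U_1$ given the observed history is at most $N\ell$.

When $I>0$, no request is waiting, so all clocks run and all first replicas have started. A later replica therefore contributes to $U_2\mathbf 1\{I>0\}$ for a total time of at most $H$. The later replicas of a job have mean total requirement at most $\Delta/2$. Together with (11), this gives

$$
\mathbb E\int_0^tIU\le N\ell\big(\mathbb EU(t)+3\sigma t\big)+NH\sigma t.\tag{12}
$$

The evolution of $U^2$ gives

$$
\mathbb EU(t)^2\le\lambda t\,\mathbb E\hat W^2-2\sigma\int_0^t\mathbb EU+2\,\mathbb E\int_0^tIU .
$$

Insert (12) and use $2N\ell U-U^2\le N^2\ell^2$. Since $\lambda w<N$, we obtain

$$
\limsup_{t\to\infty}\frac1{Nt}\int_0^t\mathbb EU\le\frac{\lambda\mathbb E\hat W^2}{2N\sigma}+3\ell+H\le6\kappa\phi+3\ell+H.\tag{13}
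$$

*Response time.* The clock of a given job runs for a total time of at most $S'$ and stops at most $J+1$ times. During a stop, all $N$ servers are busy and no replica of a younger job starts. The service delivered during the stops goes to three groups:

- older jobs, which receive at most the workload found on arrival;
- the job itself, which receives at most $\hat W$;
- replicas of younger jobs already running when a stop begins, which by (9) receive at most $N\ell$ per stop in expectation.

Sum the response times of the jobs arriving in $[0,t]$. This sum is at least $\int_0^tQ$. Since Poisson arrivals see time averages and $\mathbb E\hat W/N\le\phi$, (13) gives

$$
T\le(H+\ell)+(6\kappa\phi+3\ell+H)+\phi+(J+1)\ell .
$$

Every job takes time at least $c$, so $c\le s\le\phi$. Hence $\ell\le\kappa\phi$, $J\le9\phi/c$ and $H\le18\phi+2\kappa(\log_2\kappa+6.6)\phi$. Substituting gives $T\le\kappa(83.4+4\log_2\kappa)\phi$. Choose $\phi$ close enough to $\Phi$, and apply Theorem 2. ∎

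## Appendix E: Proof of Corollary 2

By Theorems 2 and 4, it suffices to estimate $\Phi$. Put $\epsilon=(1-\rho)/\rho\in(0,1]$, so that $N/\lambda=K\ell(1+\epsilon)$. Note that $1/\epsilon$ is within a factor of two of $1/(1-\rho)$.

*Lower bound.* Let $(s,w)\in\mathcal R$ with $\lambda w<N$. By Lemma 4,

$$
\frac{w}{N-\lambda w}\ge\frac{K\ell}{N(1-\rho)} .
$$

Also $s\ge c$ and $\Delta<\epsilon K\ell$. Lemma 5 gives a schedule with $\mathbb E(L-1)\le\epsilon$ that leaves a task unfinished at time $H=O(s)$ with probability at most $1/K$.

Let $e^{-\Lambda_j}$ be the probability that the task is unfinished at time $jc$. Each extra replica scheduled by that time is started with probability at least $e^{-\Lambda_j}$, so there are at most $\epsilon e^{\Lambda_j}$ of them. Later replicas cannot finish by time $(j+1)c$. Hence

$$
\Lambda_0=0,\qquad\Lambda_{j+1}\le\Lambda_j+\mu c\,(1+\epsilon e^{\Lambda_j}).
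$$

This sequence reaches $\ln K$ within $O(s)$ steps. While $\Lambda_j\le\ln(1/\epsilon)$, its increments are at most $2\mu c$, so $s=\Omega(\ln\min\{K,1/\epsilon\})$. In every step $\Lambda_{j+1}\le(1+2\mu c)e^{\Lambda_j}$, so also $s=\Omega(\log^*K)$.

*Upper bound.* Choose $t_1$ and $\tau$ with $\bar F(t_1)=\epsilon/4$ and $\bar F(\tau)=1/4$. Let $n_0=n_1=1$, and for $i\ge1$ let $n_{i+1}=2^{n_i}$ and $t_{i+1}=t_i+\tau$. Stop at the first $m\ge1$ with $n_m\ge K$, so that $m\le1+\log^*K$.

For $i\ge1$, batch $i$ is started with probability at most $\epsilon/(4n_i^2)$. Hence

$$
\mathbb E(L-1)\le\frac\epsilon4\sum_{i\ge1}\frac1{n_i}\le\frac\epsilon2 .
$$

So $w\le K\ell(1+\epsilon/2)$ and $N-\lambda w\ge N(1-\rho)/2$.

At time $t_m+\tau$, the mean number of unfinished tasks is at most $K4^{-K}\le1$. Therefore

$$
s\le t_1+m\tau+\ell=O\big(1+\ln(1/\epsilon)+\log^*K\big).
$$

If $1/\epsilon>K$, use no replication instead. This gives $w=K\ell$ and $s\le c+(1+\ln K)/\mu$. ∎
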